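\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\begin{center}
\textbf{\LARGE Partially Linear Spatial Probit Models with Approximately Known Weights:\\[2mm] The Exact Minimax Rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}\rule{\linewidth}{.9pt}\end{center}

\noindent\textbf{\Large Abstract}\medskip\\
We determine how well the coefficients of a partially linear probit model with Gaussian spatial autoregressive errors can be estimated when the weights are known only approximately. The covariates are non-random, bounded and regularly spread, and the non-parametric component is $s$-H\"older in $d$ variables. The autoregressive parameter and the row-standardised weight matrix lie within a fixed, arbitrarily small distance of stable nominal values. For every $s>0$, the minimax rate for the coefficients is exactly $n^{-s/(3s+d)}$. This is also the pointwise rate for the non-parametric component. It is always slower than the cube root, and it is attained by an estimator that discards all but a vanishing fraction of the sample. The lower bound comes from an exact finite-sample identity between distributions of the data, built from a non-uniqueness solution of the heat equation. For i.i.d.\ observations with an unknown scale function close to one, the exponent is the same, and the rate improves only by a factor between $(\log n)^{1/2}$ and $(\log n)^{3}$.\medskip\\
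\textit{Keywords:} binary choice, heteroscedasticity, maximum score, minimax rate, spatial weight matrix.
\begin{center}\rule{\linewidth}{.9pt}\end{center}

\section*{Introduction}

In a linear regression with spatial errors, a wrong weight matrix costs efficiency. In a probit model it can cost consistency, because the weights determine the error variances and these enter every choice probability (McMillen, 1992; Pinkse and Slade, 1998). The available estimators therefore take the weights, or at least the form of the marginal probabilities, as given. This is true of the partial likelihood methods of Wang et al.\ (2013) and Bill\'e and Leorato (2020), and of the estimating equations of Lu et al.\ (2018). Ahmed and Dabo (2018) add an unknown function $g$ to the index and state root-$n$ normality for the coefficients $\beta$, again with known weights. In applications, however, the weights are an informed guess. We ask what can be learned about $\beta$ when that guess is good but not exact.

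Existing theory suggests the rate $n^{-1/3}$. With a linear index, unknown heteroscedasticity rules out regular root-$n$ estimation (Chamberlain, 1986), and the maximum score estimator of Manski (1975) converges at the cube-root rate (Kim and Pollard, 1990); see Mukherjee et al.\ (2021) for minimax bounds in growing dimension. A sufficiently smooth function $g$ usually has no effect on the rate for $\beta$, because local errors average out (Robinson, 1988). Krief (2014) carries out such averaging in the partially linear binary response model. Like Horowitz (1992), he needs the conditional error distribution to have several derivatives. The variances produced by a weight matrix have no reason to vary smoothly with the covariates. Without such smoothness, the optimal rate in the partially linear model appears to be unknown even for independent data.

We show that averaging fails. Let $g$ be $s$-H\"older in $d$ variables and put
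\[
r_n=n^{-s/(3s+d)}.
\]
Consider a regular fixed design and any stable row-standardised nominal weight matrix. Suppose that the true weights and autoregressive parameter are known to lie within a small fixed distance of the nominal ones. Then the minimax rate for $\beta$ is exactly $r_n$, the same as for $g$ at a point. For $s=2$ this is $n^{-2/7}$ when $d=1$ and $n^{-1/4}$ when $d=2$. The reason is a finite-sample observational equivalence. One distribution of the data can be written \emph{exactly} as a mixture of distributions with coefficient $\beta$, for every $\beta$ in a ball of radius $cr_n$.

We also treat i.i.d.\ observations with an unknown scale function close to one. There the optimal rate lies between $r_n(\log n)^{-3}$ and $r_n(\log n)^{-1/2}$. Thus unknown variances alone determine the exponent, and unknown correlations remove the logarithmic gain that would otherwise remain.

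The upper bound $r_n$ uses familiar local cube-root arguments (Kim and Pollard, 1990; Seo and Otsu, 2018); the main contribution is the lower bounds. Mixtures over local perturbations are a standard tool for such bounds (Robins et al., 2009), as is hiding a signal in noise of unknown law (Comminges et al., 2021). Our exact identity uses the series of Tychonoff (1935), in the way that Jones (1977) and Littman (1978) used it for the heat equation and its control. The logarithmic gain rests on polynomial approximation, an idea of Lepski et al.\ (1999), who found a similar near-absence of averaging for the $L_1$ norm of a regression function.

Section~\ref{sec1} presents the model and the estimator. Section~\ref{sec2} states the assumptions and results, and Section~\ref{sec3} explains how the estimates are computed. A discussion follows, and the proofs are in the Appendix.

\section{Model}\label{sec1}

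For $1\le i\le n$ we observe covariates $(X_{0i},X_i,Z_i)$ in $\mathcal X=[-3,3]\times[-1,1]^p\times[0,1]^d$, with $p,d\ge1$, and
\begin{equation}\label{model}
Y_i=\I(T_i+U_i\ge0),\qquad T_i=X_{0i}+X_i^T\beta+g(Z_i).
\end{equation}
All variables form triangular arrays, and we omit the subscript $n$. Except in Theorem~\ref{th3}, the covariates are non-random. The coefficient of $X_0$ is set to one, so $\beta$ is a vector of coefficient ratios.

For vectors, $\|\cdot\|$ is the $\ell^1$ norm, and $\beta\in\Theta=\{\|\beta\|\le1\}$. Let $s>0$, $\ell=\lceil s\rceil-1$ and
\[
\|g\|_s=\max_{|j|\le\ell}\sup_z|\partial^jg(z)|+\max_{|j|=\ell}\sup_{z\ne z'}\frac{|\partial^jg(z)-\partial^jg(z')|}{\|z-z'\|^{s-\ell}}.
\]
We assume $g\in\mathcal G=\{\|g\|_s\le1\}$. These numerical bounds keep the surface $T=0$ inside $\mathcal X$.

The errors satisfy $U=\lambda WU+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$. Their covariance matrix is
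\[
V(\lambda,W)=\{(I_n-\lambda W)^T(I_n-\lambda W)\}^{-1}.
\]
By a \emph{weight matrix} we mean a non-negative matrix with zero diagonal and unit row sums. Let $\|A\|_*$ be the largest absolute row or column sum of $A$. It dominates the spectral norm $\|A\|_{\rm op}$. Given nominal values $(\lambda_0,W_0)$ and a tolerance $\eta>0$, the possible covariance matrices are
\[
\mathcal V_\eta=\{V(\lambda,W):\ W\text{ a weight matrix},\ 0<\lambda<1,\ \|W-W_0\|_*\le\eta,\ |\lambda-\lambda_0|\le\eta\}.
\]
We write $\PP_{\beta,g,V}$ for the law of $(Y_1,\ldots,Y_n)$ when $U\sim\mathcal N(0,V)$.

\subsection{Estimation Procedure}

Let $h=1/\lceil n^{1/(3s+d)}\rceil$, so that
\begin{equation}\label{scales}
h^s\asymp r_n,\qquad nh^d\asymp r_n^{-3}.
\end{equation}
Choose one cube $Q\subset[0,1]^d$ of side $h$, and let $\|f\|_Q$ be the supremum of $|f|$ over $[-1,1]^p\times Q$. Let $\mathcal F$ consist of the functions $f(x,z)=x^Tb+P(z)$ with $\|f\|_Q\le3$, where $P$ is a polynomial of degree at most $\ell$. The local maximum score estimator $\hat f(x,z)=x^T\hat\beta+\hat g(z)$ is any maximiser over $\mathcal F$ of
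\begin{equation}\label{score}
M(f)=\sum_{i:Z_i\in Q}(2Y_i-1)\,\I\{X_{0i}+f(X_i,Z_i)\ge0\}.
\end{equation}
It uses neither the nominal weights nor any observation outside $Q$.

\section{Large sample properties}\label{sec2}

A \emph{slab} is a set $\{(x_0,x,z)\in\mathcal X:(x,z)\in R,\ a\le x_0+x^Tb+P(z)\le a'\}$, where $R$ is an axis-parallel box and $P$ is a polynomial of degree at most $\ell$. Fix $\kappa\ge1$.\medskip

\noindent\textbf{Assumption A1. (Design).} The number $N(A)$ of design points in any slab $A$ satisfies
\[
\kappa^{-1}n\,\mathrm{vol}(A)-\kappa\log n\le N(A)\le\kappa n\,\mathrm{vol}(A)+\kappa\log n .
\]

\noindent\textbf{Assumption A2. (Nominal weights).} The parameter $\lambda_0\in(0,1)$ is fixed, and $W_0$ is a weight matrix with $\|W_0\|_*\le\kappa$ and $\|(I_n-\lambda_0W_0)^{-1}\|_{\rm op}\le\kappa$.

\begin{remark}\label{rem1}
Slabs form a Vapnik--Chervonenkis class. By the relative deviation inequalities for such classes (Boucheron et al., 2005, Theorem 5.1), an i.i.d.\ design with density bounded away from zero and infinity on $\mathcal X$ satisfies A1, for a suitable $\kappa$, with probability tending to one. The bounds in A2 follow from the usual conditions on row and column sums (Lee, 2004).
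\end{remark}

Below, $c$ and $C$ are positive constants that may change from line to line. They and the threshold $n_0$ depend only on $s,p,d,\kappa$ and on the fixed quantities $\lambda_0,\eta,K$ where these appear.

\begin{theorem}\label{th1}
Assume A1--A2 and let $\eta>0$. There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\|\beta_0\|\le1/2$ and $\|g_0\|_s\le1/2$. Then there is $V^*\in\mathcal V_\eta$ such that, for every $\beta$ with $\|\beta-\beta_0\|\le cr_n$,
\begin{equation}\label{equiv}
\PP_{\beta_0,g_0,V^*}=\int\PP_{\beta,g,V}\;\Pi_\beta(dg,dV)
\end{equation}
for some probability measure $\Pi_\beta$ on $\mathcal G\times\mathcal V_\eta$. Moreover, $\int|g(z)-g_0(z)|\,d\Pi_\beta\ge cr_n$ for every $z$.
\end{theorem}

\begin{theorem}\label{th2}
Assume A1 and let $K\ge1$. For $n\ge n_0$, all $(\beta,g)\in\Theta\times\mathcal G$, and all covariance matrices $V$ with $\min_iV_{ii}\ge1/K$ and $\|V\|_{\rm op}\le K$,
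\[
\PP_{\beta,g,V}\Big(\|\hat\beta-\beta\|+\sup_{z\in Q}|\hat g(z)-g(z)|>tr_n\Big)\le Ce^{-ct^3},\qquad t>0 .
\]
\end{theorem}

\begin{corollary}\label{cor1}
Assume A1--A2 and fix $0<\eta\le1/(4\kappa^2)$. For every $z\in[0,1]^d$,
\[
\inf_{\tilde\beta}\sup_{\Theta\times\mathcal G\times\mathcal V_\eta}\E\|\tilde\beta-\beta\|\ \asymp\ \inf_{\tilde g}\sup_{\Theta\times\mathcal G\times\mathcal V_\eta}\E|\tilde g-g(z)|\ \asymp\ n^{-s/(3s+d)},
\]
where the infima are over all estimators. For $n\ge n_0$, any confidence set for $\beta$ with coverage at least $1-\alpha$ over this model has diameter at least $cr_n$ with $\PP_{\beta_0,g_0,V^*}$-probability at least $1-2\alpha$. This holds even when $g_0=0$.
\end{corollary}

\noindent\textbf{Proof of Corollary~\ref{cor1}.} For $(\lambda,W)$ as in the definition of $\mathcal V_\eta$, we have $\|\lambda W-\lambda_0W_0\|_{\rm op}\le2\kappa\eta\le1/(2\kappa)$, so $\|V\|_{\rm op}\le4\kappa^2$. Also $V_{ii}\ge1$, because $(I_n-\lambda W)^{-1}\ge I_n$ entrywise. Theorem~\ref{th2}, with $Q\ni z$, gives the upper bounds.

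Now take $\|\beta-\beta_0\|=cr_n$ in (\ref{equiv}). The risk of $\tilde\beta$ at $(\beta_0,g_0,V^*)$ plus its $\Pi_\beta$-average risk equals
\[
\int\E_{\beta,g,V}\big(\|\tilde\beta-\beta_0\|+\|\tilde\beta-\beta\|\big)\,d\Pi_\beta\ge cr_n.
\]
The corresponding sum for $\tilde g$ is at least $\int|g(z)-g_0(z)|\,d\Pi_\beta$. Finally, by (\ref{equiv}), the confidence set contains each of $\beta_0$ and $\beta$ with $\PP_{\beta_0,g_0,V^*}$-probability at least $1-\alpha$. $\quad\square$

\begin{remark}
If $g$ is known to be a polynomial of degree at most $\ell$, the proof of Theorem~\ref{th2} applies with $Q=[0,1]^d$ and gives the rate $n^{-1/3}$. The further loss in Corollary~\ref{cor1} arises from the interaction of the unknown function with the unknown weights.
\end{remark}

The last result separates the role of the variances from that of the correlations.

\begin{theorem}\label{th3}
Let the covariates be i.i.d.\ with density between $1/\kappa$ and $\kappa$ on $\mathcal X$. In (\ref{model}) let $U_i=\sigma(X_{0i},X_i,Z_i)\varepsilon_i$, where the $\varepsilon_i$ are independent standard normal variables, independent of the covariates. Fix $0<\eta\le1/2$. Suprema below are over $\beta\in\Theta$, $g\in\mathcal G$ and continuous $\sigma$ with $|\sigma-1|\le\eta$.
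\begin{itemize}
\item[(i)] Even if the covariate density is known,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup\ \PP\big(\|\tilde\beta-\beta\|\ge cr_n(\log n)^{-3}\big)\ge1/2 .
\]
\item[(ii)] The estimator $\check\beta$ of Section~\ref{pooled} satisfies
\[
\sup\ \PP\big(\|\check\beta-\beta\|>Cr_n(\log n)^{-1/2}\big)\to0 .
\]
\end{itemize}
\end{theorem}

Part (i) also applies to any larger model defined by a conditional median restriction, such as the partially linear version of Manski's model.

\section{Computation of the estimates}\label{sec3}

\subsection{Computation of the local estimate}

Each observation in $Q$ defines a hyperplane in the space of coefficients of $f$, whose dimension is fixed. The criterion (\ref{score}) is constant on each face of the resulting arrangement. It therefore suffices to compare the polynomially many faces that meet $\mathcal F$.

\subsection{Computation of the pooled estimate under independence}\label{pooled}

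Let $C_1$ and $C_2$ be sufficiently large constants, and let $L=\log n$.
\begin{enumerate}
\item Partition $[0,1]^d$ into cubes of side $h$, and maximise (\ref{score}) on each of them using the first half of the sample. Keep the piecewise polynomial $\hat g$ and the vector $\hat\beta$ from the first cube. Put $\epsilon=C_1r_nL^{1/3}$, $J=\lceil L^{5/6}\rceil$ and $\delta=\epsilon/J$.
\item Cut the cubes into subcubes $Q'$ of side $h/J^{\lceil1/s\rceil}$. Let $R_0,\ldots,R_p\subset[-1,1]^p$ be cubes of side $1/J$ containing, respectively, the origin and the $p$ coordinate unit vectors. For integers $|l|\le3J$, form the bins
\[
B(k,Q',l)=\{x\in R_k,\ z\in Q',\ l\delta\le x_0+x^T\hat\beta+\hat g(z)<(l+1)\delta\}.
\]
They have a common volume $\omega$.
\item Convolve $t\mapsto\I(\cos t>0)$ on the circle with Jackson's kernel, the probability density proportional to $\{\sin(Jt/2)/\sin(t/2)\}^4$. The result is $\Lambda(\cos t)$ for a polynomial $\Lambda(y)=\sum_{j\le2J}\Lambda_jy^j$. The kernel is at most $CJ(1+J|t|)^{-4}$ on $[-\pi,\pi]$, so on $[-1,1]$
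\begin{equation}\label{jackson}
0\le\Lambda\le1,\qquad|\Lambda(y)-\I(y>0)|\le C(1+J|y|)^{-2}.
\end{equation}
\item From the second half of the sample take $2J$ disjoint subsamples, whose sizes are independent Poisson variables with mean $n'=n/(8J)$. If there are too few observations, return $\hat\beta$. Let $\hat u_{B,j}$ be the sum of $2Y_i-1$ over the members of subsample $j$ in the bin $B$, divided by $C_2\epsilon n'\omega$. Put $\hat\Lambda_B=\sum_j\Lambda_j\hat u_{B,1}\cdots\hat u_{B,j}$ and
\[
\check\beta_k=\hat\beta_k+\frac{\delta}{\#\{Q'\}}\sum_{Q'}\sum_{|l|\le3J}\big(\hat\Lambda_{B(k,Q',l)}-\hat\Lambda_{B(0,Q',l)}\big),\qquad1\le k\le p .
\]
\end{enumerate}

\section*{Discussion}

A partially linear specification is usually adopted to protect the coefficients from the curse of dimensionality. In the spatial probit model, an arbitrarily small fixed uncertainty about the weights removes this protection in the minimax sense. Under A1--A2, no choice of instruments, bandwidth or likelihood improves on the rate of a single local fit.

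The construction indicates which additional information could help. The weight matrices in Theorem~\ref{th1} depend on the design and contain many very small links. The theorem therefore does not cover covariates drawn independently of the weights, or weights known to be sparse. The scale functions in Theorem~\ref{th3}(i) are smooth, but their derivatives grow with $n$, so there is no conflict with Krief (2014). We have not determined the exact power of the logarithm in Theorem~\ref{th3}, nor the rate when $\eta$ tends to zero.

\section{Appendix}

Auxiliary notation is local to each proof. The first lemma says that $\mathcal N(0,1)$ is exactly a mixture of laws $\mathcal N(\mu,1-t)$ whose means are bounded and bounded away from zero.

\begin{lemma}\label{l1}
There are $a_0\in(0,1)$ and a probability measure $\pi$ on $\{a_0\le|\mu|\le4\}\times[0,1]$ such that
\begin{equation}\label{heat}
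\int\Psi_\omega\,d\pi=1\quad\text{for all }\omega\in\R,\qquad\text{where }\Psi_\omega(\mu,t)=\exp(\mathrm i\omega\mu+\omega^2t/2).
\end{equation}
In particular $\int\mu\,d\pi=0$.
\end{lemma}

\subsection*{Proof of Lemma~\ref{l1}}

\textbf{A signed solution.} Let $\varrho$ be a smooth function equal to $1$ for $t\le1/4$ and to $0$ for $t\ge1/2$, with $|\varrho^{(k)}|\le C^{k+1}(k!)^{3/2}$. Such a Gevrey cut-off is obtained by integrating $\exp[-\{(t-1/4)(1/2-t)\}^{-2}]$. Put
\[
v(t)=\frac{\varrho(t)}{\sqrt{2\pi t}},\qquad u(\mu,t)=\sum_{k\ge0}\frac{2^kv^{(k)}(t)}{(2k)!}\,\mu^{2k},\qquad t>0 .
\]
Since $(2k)!\ge(k!)^2$, the series and its derivatives converge locally uniformly, and $u_t=u_{\mu\mu}/2$. For $t<1/4$ the series is the Taylor series of the $\mathcal N(0,t)$ density. At $t=1/2$ it vanishes identically.

Let $\chi$ be smooth, equal to $1$ for $|\mu|\le9/4$ and to $0$ for $|\mu|\ge11/4$. For $0<t\le1/2$ put
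\[
f=-(\partial_t-\tfrac12\partial_\mu^2)(\chi u)=\chi'u_\mu+\tfrac12\chi''u .
\]
This function is bounded and supported in $\{9/4\le|\mu|\le11/4\}\times[0,1/2]$. Because $(\partial_t+\frac12\partial^2_\mu)\Psi_\omega=0$, integration by parts gives
\[
\frac d{dt}\int\chi u\Psi_\omega\,d\mu=-\int f\Psi_\omega\,d\mu .
\]
The integral on the left tends to $1$ as $t\downarrow0$ and equals $0$ at $t=1/2$. Hence $\iint f\Psi_\omega=1$.

\textbf{A positive solution.} Run a Brownian motion from $0$, and stop it if it leaves $(-4,4)$ before time $1/2$. At time $1/2$, stop it if it lies in $[-1,1]$. Otherwise continue until it leaves $\{1<|\mu|<4\}$ or until an independent uniform time in $[1/2,1]$, whichever comes first. By optional stopping, the law $\pi_0$ of the final position and time satisfies (\ref{heat}).

On $\mathcal R=\{2\le|\mu|\le3\}\times(1/2,1)$, the density of $\pi_0$ is twice that of the motion killed at the stated boundaries. The latter is continuous and positive on the closure of $\mathcal R$, so the density of $\pi_0$ is at least some $c_*>0$ on $\mathcal R$.

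For $a_0\le1/4$, let $\nu$ be the restriction of $\pi_0$ to $\{|\mu|<a_0\}$. It is carried by $\{t=1/2\}$ and has mass at most $2a_0$. Put $\pi=\pi_0-\nu+\nu*f$, with convolution in $(\mu,t)$. Since $\Psi_\omega$ is an exponential, $\int\Psi_\omega\,d(\nu*f)=\int\Psi_\omega\,d\nu$, so $\pi$ satisfies (\ref{heat}). The signed measure $\nu*f$ is carried by $\mathcal R$ and has density bounded by $2a_0\sup|f|$. Thus $\pi\ge0$ when $a_0$ is small. Evaluating (\ref{heat}) and its derivative at $\omega=0$ gives total mass one and mean zero. $\quad\square$\medskip

The second lemma shows that the constraints on a weight matrix leave the variances locally free.

\begin{lemma}\label{l2}
Assume A2. There are $\rho>0$ and $n_0$, depending only on $\eta,\kappa,\lambda_0$, with the following property. Let $n\ge n_0$ and let $\Gamma$ be symmetric and non-negative with row sums at most one. Then there is a positive definite matrix $\Sigma$ such that
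\[
D(\Sigma+E)D\in\mathcal V_\eta
\]
for every diagonal $D$ with $|D_{ii}-1|\le\rho$ and every positive semi-definite $E$ with $|E_{ij}|\le\rho\Gamma_{ij}$.
\end{lemma}

\subsection*{Proof of Lemma~\ref{l2}}

\textbf{A norm.} Partition the units into blocks of three, allowing one block of four or five. Let $J_{ij}=1$ if $i$ and $j$ are in the same block, and $J_{ij}=0$ otherwise. The symmetric matrix
\[
H_0=(J+W_0+W_0^T+\Gamma+\one\one^T/n)/(\kappa+8)
\]
has row sums at most one. Put $H=\sum_{k\ge1}k^{-2}H_0^k$ and $|A|_H=\max_{ij}|A_{ij}|/H_{ij}$. Since $\sum_{j=1}^{k-1}j^{-2}(k-j)^{-2}\le14k^{-2}$, we have $H^2\le14H$ entrywise. Therefore
\[
|AB|_H\le14|A|_H|B|_H,\qquad|A^T|_H=|A|_H,\qquad\|A\|_*\le2|A|_H .
\]
The matrices $I_n$, $J$, $W_0$, $\Gamma$ and $\one\one^T/n$ have norm at most $\kappa+8$.

\textbf{A base point.} Add $\tau H_{ij}$ to each off-diagonal entry of $W_0$. In each block, label the units $1,2,3,\ldots$ and compare the products of the entries along the two directed cycles on $\{1,2,3\}$. Add $\tau$ to the three entries of a cycle with the larger product. Finally divide each row by its sum, which lies in $[1,1+3\tau]$. Call the result $W_1$, and fix $\tau>0$ so small that $\|W_1-W_0\|_*\le\eta/2$.

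Then $|W_1|_H\le C$, and $(W_1)_{ij}\ge cH_{ij}$ for $i\ne j$. The normalisation divides both cycle products by the same number. Hence $S=I_n-\lambda_0W_1$ satisfies, in each block,
\begin{equation}\label{cycle}
|S_{21}S_{32}S_{13}-S_{12}S_{23}S_{31}|\ge c,\qquad|S_{1l}|\ge c\quad(l>3).
\end{equation}
Let $\Sigma=(S^TS)^{-1}$. Given $D$ and $E$, put
\[
B=(I_n+SES^T)^{-1/2}SD^{-1}.
\]
Then $(B^TB)^{-1}=D(\Sigma+E)D$. For small $\rho$, the binomial series gives $|B-S|_H\le C\rho$. We now multiply $B$ on the left by orthogonal matrices, which leaves $B^TB$ unchanged, to obtain a unit diagonal and equal row sums.

\textbf{The diagonal.} Let $A$ be block diagonal and antisymmetric. In each block its free entries are $A_{12},A_{13},A_{23}$ and $A_{l1}$ for $l>3$, and the entries not determined by these are zero. The map $A\mapsto\diag(e^AB)$ acts separately on each block. At $A=0$ and $B=S$ it equals $\one$, and its Jacobian determinant in a block is
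\[
\pm(S_{21}S_{32}S_{13}-S_{12}S_{23}S_{31})\prod_{l>3}S_{1l}.
\]
By (\ref{cycle}), the implicit function theorem applies uniformly over the blocks. For small $\rho$ and every $u\in[-\rho,\rho]^n$, it gives a matrix $A(u)$, continuous in $u$ and with entries $O(\rho)$, such that $B_u=e^{A(u)}B$ has diagonal $\one+u$. Also $|B_u-S|_H\le C\rho$.

\textbf{The row sums.} The entries of $B_u\one$ are $1-\lambda_0+O(\rho)$. Let $e$ and $f$ be the Euclidean unit vectors in the directions $\one$ and $B_u\one$. The entries of $f-e$ are $O(\rho/\sqrt n)$, so those of $F=ef^T-fe^T$ are $O(\rho/n)$. The plane rotation
\[
R_u=I_n+F+F^2/(1+e^Tf)
\]
takes $f$ to $e$. The entries of $R_u-I_n$ are $O(\rho/n)$. So are those of $(R_u-I_n)B_u$, because $\|B_u\|_*\le C$. For $n\ge n_0$, the continuous map $u\mapsto-\diag\{(R_u-I_n)B_u\}$ therefore sends $[-\rho,\rho]^n$ into itself. By Brouwer's theorem it has a fixed point $u$.

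At this point $\tilde S=R_uB_u$ has unit diagonal, $|\tilde S-S|_H\le C\rho$, and $\tilde S\one=(1-\lambda)\one$ with $|\lambda-\lambda_0|\le C\rho$. The matrix $W=(I_n-\tilde S)/\lambda$ has zero diagonal and unit row sums, and $|W-W_1|_H\le C\rho$. For small $\rho$ it is non-negative, since $(W_1)_{ij}\ge cH_{ij}$ off the diagonal, and $(\lambda,W)$ satisfies the constraints defining $\mathcal V_\eta$. Finally $V(\lambda,W)=(\tilde S^T\tilde S)^{-1}=D(\Sigma+E)D$. $\quad\square$

\section*{Proof of Theorem~\ref{th1}}

We change the coefficient in one neighbourhood of $z$ at a time. Each change adds a random bump to $g$ and slightly rescales the errors. Lemma~\ref{l1} will let us absorb the randomness of the bumps in the error covariance.

Let $\rho$ be as in Lemma~\ref{l2}. Two constants in $(0,1/2]$ will be chosen small: first $\rho_1$, then $c_1$. Put $\epsilon=c_1r_n$ and write $\beta=\beta_0+\epsilon b$ with $\|b\|\le\rho_1$. Let $T_i$ be the index at $(\beta_0,g_0)$. We use rescaled coordinates $w=(y,x,\zeta)\in\R\times[-1,1]^p\times\R^d$, in which unit $i$ is at $w_i=(T_i/\epsilon,X_i,Z_i/h)$.\medskip

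\noindent\textbf{Step 1: one local change.} Take a smooth $\chi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Take a smooth $k$ with values in $[0,1]$, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$. Enumerate $\{0,\ldots,1/h\}^d$ as $\zeta_1,\ldots,\zeta_J$, and put
\[
k_j=k(\zeta-\zeta_j),\qquad e_j=(x^Tb)\,\chi(\zeta-\zeta_j).
\]
Then $|e_j|\le\rho_1$, and $k_j=1$ wherever $e_j\ne0$. At $w_i$ we have $\sum_je_j=X_i^Tb$.

Fix smooth compactly supported functions $\vartheta$ and $\theta$ on $\R$ such that $\vartheta(u)=1/u$ for $a_0\le|u|\le4$, $\theta=1$ on $[-5,5]$, and $|\theta'|\le\rho_1$. Suppressing the arguments $x$ and $\zeta$, define
\[
f_j(y)=k_j\theta(y)-e_j\vartheta(y+e_j).
\]
Let $a_0\le|\mu|\le4$. The function $y+\mu f_j(y)$ vanishes at $y^*=-\mu k_j-e_j$. Indeed $\theta(y^*)=1$, and if $e_j\ne0$ then $\vartheta(y^*+e_j)=-1/\mu$. Consequently
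\begin{equation}\label{move}
y+\mu f_j(y)=(y+\mu k_j+e_j)\,q_j(y;\mu),
\end{equation}
where
\[
q_j(y;\mu)=1+\mu\int_0^1f_j'\big(y^*+u(y-y^*)\big)\,du .
\]
We have $|q_j-1|\le C\rho_1$ with an absolute constant $C$, and $q_j=1$ where $k_j=0$.\medskip

\noindent\textbf{Step 2: all the changes.} Let $(\mu_j,t_j)$, $1\le j\le J$, be independent with the law $\pi$ of Lemma~\ref{l1}. Starting from $y_0=y$ and $A_0=1$, define functions of $w$ by
\[
y_j=y_{j-1}+\mu_jk_j+e_j,\qquad A_j=A_{j-1}\,q_j(y_{j-1};\mu_j),\qquad\varphi_j=A_{j-1}f_j(y_{j-1}).
\]
The function $\varphi_j$ depends on the random variables only through $\mu_1,\ldots,\mu_{j-1}$. By (\ref{move}), $A_jy_j=A_{j-1}y_{j-1}+\mu_j\varphi_j$. Put
\[
g(z)=g_0(z)+\epsilon\sum_j\mu_jk(z/h-\zeta_j).
\]
Summing over $j$ and evaluating at $w_i$ gives
\begin{equation}\label{index}
A_J(w_i)\{X_{0i}+X_i^T\beta+g(Z_i)\}=T_i+\epsilon\sum_j\mu_j\varphi_j(w_i).
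\end{equation}

Near any $w$, at most $5^d$ steps have an effect. We can therefore fix $\rho_1$ so that $A_J>0$ and $|1/A_J-1|\le\rho$ everywhere. For the same reason $\|g-g_0\|_s\le C\epsilon h^{-s}\le Cc_1$, so $g\in\mathcal G$ for small $c_1$. Likewise $|y_j-y|\le C$, and the derivatives of $\varphi_j$ up to any fixed order are bounded uniformly in $n$, $j$, $b$ and the $\mu$'s. In particular, for a constant $M$, $\varphi_j$ vanishes outside the box
\[
B_j=[-M,M]\times[-1,1]^p\times(\zeta_j+[-2,2]^d).
\]

\noindent\textbf{Step 3: a covariance that dominates every direction $\varphi_j$.} The $L^2$ Sobolev space of order $1+p+d$ on $B_j$ has a reproducing kernel $\mathcal K_j$, bounded uniformly in $j$. By Step 2, the squared norm of $\varphi_j$ in this space is at most a constant $C_0$. Let $K_j$ be the $n\times n$ matrix with entries $C_0\mathcal K_j(w_i,w_l)$ if $w_i,w_l\in B_j$, and zero otherwise. It depends neither on $b$ nor on the $\mu$'s. Identify $\varphi_j$ with the vector $(\varphi_j(w_i))_i$. The reproducing property and the Cauchy--Schwarz inequality give $\varphi_j\varphi_j^T\preceq K_j$. Thus
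\[
E^*=\epsilon^2\sum_jK_j\qquad\text{and}\qquad E=\epsilon^2\sum_j(K_j-t_j\varphi_j\varphi_j^T)
\]
are positive semi-definite.

On a cube of side $4h$, $g_0$ is within $Cr_n$ of a Taylor polynomial. The units with $w_i\in B_j$ therefore lie in a slab of volume at most $Ch^dr_n$. By A1 and (\ref{scales}), there are at most $N=Cr_n^{-2}$ of them. Let
\[
\Gamma_{il}=(5^dN)^{-1}\,\#\{j:w_i,w_l\in B_j\}.
\]
Its row sums are at most one. The $(i,l)$ entries of $E^*$ and $E$ are bounded in absolute value by $C\epsilon^2N\Gamma_{il}\le Cc_1^2\Gamma_{il}$, where $C$ does not depend on $c_1$. Choose $c_1$ with $Cc_1^2\le\rho$, and put $D=\diag(1/A_J(w_i))$. Lemma~\ref{l2} gives a matrix $\Sigma$ such that
\[
V^*=\Sigma+E^*\in\mathcal V_\eta,\qquad V=D(\Sigma+E)D\in\mathcal V_\eta .
\]
The matrix $V^*$ is non-random and does not depend on $\beta$. Let $\Pi_\beta$ be the law of $(g,V)$.\medskip

\noindent\textbf{Step 4: the identity.} Draw the $(\mu_j,t_j)$, and then draw the latent vector of (\ref{model}) with parameters $(\beta,g,V)$. Multiply this vector by $D^{-1}$, which changes no sign, and call the result $\tilde Y$. By (\ref{index}), $\tilde Y$ is conditionally normal with mean $T+\epsilon\sum_j\mu_j\varphi_j$ and covariance $V^*-\epsilon^2\sum_jt_j\varphi_j\varphi_j^T$. For $u\in\R^n$, with $\omega_j=\epsilon u^T\varphi_j$,
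\[
\E e^{\mathrm iu^T\tilde Y}=e^{\mathrm iu^TT-u^TV^*u/2}\;\E\prod_{j=1}^J\Psi_{\omega_j}(\mu_j,t_j).
\]
Each $\omega_j$ is a bounded function of $\mu_1,\ldots,\mu_{j-1}$. Integrating in the order $j=J,\ldots,1$ and using (\ref{heat}), we find that the last expectation equals one. Hence $\tilde Y\sim\mathcal N(T,V^*)$, which proves (\ref{equiv}).

Finally, for each $z$ there is a $j$ with $k(z/h-\zeta_j)=1$. The $\mu$'s are independent and centred, so Jensen's inequality gives $\E|g(z)-g_0(z)|\ge\epsilon\,\E|\mu_j|\ge a_0\epsilon$. $\quad\square$

\section*{Proof of Theorem~\ref{th2}}

Put $m=nh^d$ and $\mu_i=\E(2Y_i-1)=2\Phi(T_i/\sqrt{V_{ii}})-1$, where $\Phi$ is the standard normal distribution function. Then $\mu_i$ has the sign of $T_i$, and $c|T_i|\le|\mu_i|\le C|T_i|$.

Chen et al.\ (2015, Theorem 1) prove the following inequality. If a centred Gaussian vector $U$ has correlation matrix at most $qI_n$, then $\E\prod_iF_i(U_i)\le\prod_i\{\E F_i(U_i)^q\}^{1/q}$ for all non-negative measurable $F_i$. With $q=K^2$ and Hoeffding's lemma, this gives
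\begin{equation}\label{subg}
\E\exp\Big\{\sum_ia_i(2Y_i-1-\mu_i)\Big\}\le\exp\Big(\frac{K^2}2\sum_ia_i^2\Big),\qquad a\in\R^n .
\end{equation}

Let $f^*(x,z)=x^T\beta+P^*(z)$, where $P^*$ is the Taylor polynomial of $g$ at a point of $Q$. Then $|P^*-g|\le C'r_n$ on $Q$, and $\|f^*\|_Q\le9/4$ for large $n$. Put $T_i^*=X_{0i}+f^*(X_i,Z_i)$. Let $\mathcal D(f)$ be the set of units with $Z_i\in Q$ whose indicators in (\ref{score}) differ under $f$ and $f^*$.\medskip

\noindent\textbf{The mean.} With the convention $\mathrm{sgn}(0)=1$,
\[
\E\{M(f^*)-M(f)\}=\sum_{i\in\mathcal D(f)}\mu_i\,\mathrm{sgn}(T_i^*).
\]
Each term with $|T_i^*|>2C'r_n$ is at least $c|T_i^*|$. By A1 there are at most $Cmr_n$ other terms, and each is at least $-Cr_n$.

Let $r=\|f-f^*\|_Q\le6$. After $Q$ is rescaled to the unit cube, $f-f^*$ lies in a fixed finite-dimensional space, so its gradient is at most $Cr$. There is therefore a box $R\subset[-1,1]^p\times Q$ of volume at least $ch^d$ on which $f-f^*\le-r/2$ throughout, or $f-f^*\ge r/2$ throughout. In the first case, $\mathcal D(f)$ contains all units with $(X_i,Z_i)\in R$ and $r/16\le T^*_i\le r/8$. This slab has volume at least $ch^dr$, because the required values of $x_0$ lie in $[-3,3]$. The second case is symmetric. Since $mr_n\gg\log n$, A1 yields a constant $C''$ such that
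\begin{equation}\label{drift}
\E\{M(f^*)-M(f)\}\ge cmr^2\qquad\text{whenever }r\ge C''r_n .
\end{equation}

\noindent\textbf{The fluctuations.} Let $r\ge r_n$. If $\|f-f^*\|_Q\le r$, then $\mathcal D(f)$ lies in the fixed set of at most $Cmr$ units with $Z_i\in Q$ and $|T_i^*|\le r$. The indicators in (\ref{score}) form a class of bounded Vapnik--Chervonenkis dimension. On a set of $N$ points, such a class has Euclidean covering numbers at most $(C/u)^C$ at radius $u\sqrt N$, for $0<u\le1$. By (\ref{subg}) and Dudley's tail inequality (for both facts see Vershynin, 2018, Theorems 8.3.18 and 8.1.6),
\[
\sup_{\|f-f^*\|_Q\le r}\big|M(f)-M(f^*)-\E\{M(f)-M(f^*)\}\big|\le C\sqrt{mr}\,(1+v)
\]
with probability at least $1-2e^{-v^2}$.

Since $M(\hat f)\ge M(f^*)$, this bound and (\ref{drift}) give
\[
\PP(r/2<\|\hat f-f^*\|_Q\le r)\le Ce^{-cmr^3},\qquad r\ge2C''r_n.
\]
To finish, sum over dyadic $r$ and use $mr_n^3\asymp1$ and $\|\hat f-f^*\|_Q=\|\hat\beta-\beta\|+\sup_Q|\hat g-P^*|$. $\quad\square$

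\section*{Proof of Theorem~\ref{th3}}

Throughout, $L=\log n$.

\subsection*{Proof of (i)}

Correlations are no longer available to hide the perturbation of $g$. We encode the sign of $\beta$ in the phase of a fast oscillation, and show that the mixture likelihood hardly depends on this phase. The priors do not depend on the design. By Remark~\ref{rem1}, we may therefore condition on a design satisfying A1.\medskip

\noindent\textbf{Step 1: the two priors.} For a small constant $\rho$, put
\[
\epsilon=r_nL^{-1/2},\qquad\Omega=L^{5/2},\qquad\delta=\rho\epsilon/\Omega=\rho r_nL^{-3},\qquad q=\lceil L\rceil .
\]
Let $\psi$ be the convolution of $q+2$ uniform densities on $[-1/(q+2),1/(q+2)]$. It is a $C^q$ density supported in $[-1,1]$, and $\int|\psi^{(j)}|\le(q+2)^j$ for $j\le q$. Take $\chi$ and $\zeta_j$ as in the proof of Theorem~\ref{th1}. Let the $\xi_j$ be independent with density $\psi$, and set
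\[
G(z)=\epsilon\sum_j\xi_j\chi(z/h-\zeta_j).
\]
Then $|G|\le\epsilon$, and $G\in\mathcal G$ for large $n$.

Let $\theta$ be smooth and compactly supported, with $0\le\theta\le1$, $\theta=1$ on $[-2,2]$ and $|\theta'|\le\rho$. Write $x_1$ for the first coordinate of $x$. For a real phase $\alpha$ and an auxiliary complex variable $|u|\le1$, define
\[
\Delta=\theta\Big(\frac{x_0}\epsilon\Big)\Big[G(z)+\epsilon u+\frac{\delta x_1}{\cos(\rho x_1)}\cos\Big(\Omega\,\frac{x_0+G(z)}\epsilon+\alpha\Big)\Big].
\]
Let $\Delta_i$ be its value at unit $i$. Let $\bar\PP_\alpha$ be the law of $Y$ when $u=0$ and, given $\xi$, the $Y_i$ are independent with means $\Phi(X_{0i}+\Delta_i)$.

For $u=0$, the function $x_0\mapsto x_0+\Delta$ has derivative $1+O(\rho)$. It vanishes at $x_0=-G-\delta x_1$ when $\alpha=0$, and at $x_0=-G+\delta x_1$ when $\alpha=\pi$. In these two cases
\[
x_0+\Delta=\{x_0\pm\delta x_1+G(z)\}/\sigma(x_0,x,z)
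\]
for a smooth $\sigma$, with $|\sigma-1|\le\eta$ if $\rho$ is small. Thus $\bar\PP_0$ and $\bar\PP_\pi$ are mixtures of laws in the model, with $\beta=(\pm\delta,0,\ldots,0)^T$. By the two-point testing bound, it suffices to show that their total variation distance tends to zero.\medskip

\noindent\textbf{Step 2: the local likelihoods.} Partition $[0,1]^d$ into cubes $Q$ of side $h$. Put $s_i=2Y_i-1$ and
\[
1+f_Q=\prod_{i:Z_i\in Q}\frac{\Phi(s_i(X_{0i}+\Delta_i))}{\Phi(s_iX_{0i})}.
\]
This depends on $\xi$ only through the $2^d$ corners of $Q$. Only units with $|X_{0i}|\le C\epsilon$ contribute. By A1 their number $N_Q$ satisfies $N_Q\epsilon^2\le Cnh^d\epsilon^3\le CL^{-3/2}$.

Fix any component of the mixture $\bar\PP_0$. For a contributing unit, $\E s_i$, $\Delta_i$ and $\partial_\alpha\Delta_i$ are all $O(\epsilon)$. Since $\log\Phi$ is analytic near zero,
\[
\log(1+f_Q)=\sqrt{2/\pi}\sum_{i:Z_i\in Q}(s_i-\E s_i)\Delta_i+O(N_Q\epsilon^2).
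\]
The same expansion holds for the $\alpha$-derivative, with $\partial_\alpha\Delta_i$ in place of $\Delta_i$.

Apply Hoeffding's inequality to both sums on a grid of mesh $n^{-2}$ in the corner variables, $u$ and $\alpha\in[0,2\pi]$. There are at most $n^C$ pairs of a cube and a grid point, and the sums have Lipschitz constants at most $Cn$. Hence, with $\bar\PP_0$-probability tending to one,
\begin{equation}\label{good}
|f_Q|+|\partial_\alpha f_Q|\le\gamma:=CL^{-1/4}\quad\text{for all }Q,\ \alpha,\ |\xi_j|\le1,\ |u|\le1 .
\end{equation}
Fix data satisfying (\ref{good}), with $n$ so large that $\gamma\le1/2$.\medskip

\noindent\textbf{Step 3: the mixture likelihood.} Up to a factor free of $\alpha$, the probability of the data under $\bar\PP_\alpha$ is $\mathcal Z(\alpha)=\E_\xi\prod_Q(1+f_Q)$, evaluated at $u=0$. We use the polymer representation of statistical mechanics (Friedli and Velenik, 2017, Chapter 5).

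Call two cubes adjacent if they share a corner. For a non-empty connected set $S$ of cubes, put $F_S=\prod_{Q\in S}f_Q$ and $w_S(\alpha)=\E_\xi F_S|_{u=0}$. Expand the product defining $\mathcal Z$ and use independence. This writes $\mathcal Z$ as the sum of $\prod w_S$ over all families of disjoint, mutually non-adjacent connected sets. Hence
\[
\mathcal Z'=\sum_Sw_S'\,\mathcal Z_S,
\]
where $\mathcal Z_S$ is defined like $\mathcal Z$ but omits the cubes in or adjacent to $S$. At most $3^d|S|$ factors are omitted, and each is at least $1/2$. Therefore
\begin{equation}\label{polymer}
|(\log\mathcal Z)'|\le\sum_S2^{3^d|S|}\,|w_S'| .
\end{equation}

For $|S|>q$ we use the bound $|w'_S|\le|S|\gamma^{|S|}$, which follows from (\ref{good}).

For $|S|\le q$, let $\mathfrak D$ be the sum of $\partial/\partial\xi_j$ over the $\nu\le2^dq$ corners of the cubes of $S$. On these cubes $\mathfrak DG=\epsilon$, so $\Omega\,\partial_\alpha\Delta=(\mathfrak D-\partial_u)\Delta$. The chain rule gives
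\[
\Omega\,\partial_\alpha F_S=(\mathfrak D-\partial_u)F_S.
\]
Apply this $q$ times and integrate by parts against the joint density $\psi_S$ of the corner variables:
\[
w_S^{(q)}=(-\Omega)^{-q}\sum_{j=0}^q\binom qj\int\partial_u^{q-j}F_S\big|_{u=0}\;\mathfrak D^j\psi_S\,d\xi .
\]
By Cauchy's estimate and (\ref{good}), $|\partial_u^{q-j}F_S|\le q^{q-j}$ at $u=0$. Also $\int|\mathfrak D^j\psi_S|\le\{\nu(q+2)\}^j$. Thus
\[
|w_S^{(q)}|\le(Cq^2/\Omega)^q\le(CL^{-1/2})^q.
\]
The function $w_S$ is real and $2\pi$-periodic, so each of its derivatives has a zero. It follows that $\sup|w_S'|\le(2\pi)^{q-1}\sup|w_S^{(q)}|\le(CL^{-1/2})^q$.

There are at most $nC^k$ connected sets of $k$ cubes. Inserting the two bounds in (\ref{polymer}) gives
\[
\sup_\alpha|(\log\mathcal Z)'|\le n(CL^{-1/4})^q\to0 .
\]
So $\mathcal Z(\pi)/\mathcal Z(0)\to1$ uniformly on an event whose $\bar\PP_0$-probability tends to one. The total variation distance therefore tends to zero. $\quad\square$

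\subsection*{Proof of (ii)}

We use the notation of Section~\ref{pooled}. Apply Remark~\ref{rem1}, Theorem~\ref{th2} and a union bound over the cubes. For large $C_1$, with probability tending to one, $\|\hat\beta-\beta\|\le\epsilon$ and $\sup|\hat g-g|\le\epsilon$. Condition on a first half-sample with this property. The Poisson subsamples fit into the second half with probability tending to one, so we may analyse them as if drawn from an infinite sample.\medskip

\noindent\textbf{Bias.} The oscillation of $g-\hat g$ on a subcube $Q'$ is $O(\delta)$. For $s\le1$ this follows from the H\"older condition, because $\hat g$ is constant there. For $s>1$ it follows from $|\nabla(g-\hat g)|\le C\epsilon/h$, which is obtained by comparing both functions with a Taylor polynomial of $g$ on the parent cube.

Choose $z'\in Q'$, and put $a_0=(g-\hat g)(z')$ and $a_k=a_0+\beta_k-\hat\beta_k$. Then $|a_k|\le2\epsilon$ for $0\le k\le p$. For large $n$ the bin $B=B(k,Q',l)$ lies in $\mathcal X$, and on it the true index equals $l\delta+a_k+O(\delta)$.

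Let $u_B=\E\hat u_{B,1}$. The bounds on the covariate density and on $\sigma$ give $|u_B|\le1$ for large $C_2$. They also show that, when $|l\delta+a_k|\ge C\delta$, $u_B$ has the sign of $l\delta+a_k$ and $J|u_B|\ge c|l+a_k/\delta|$. The subsamples are independent, so $\E\hat\Lambda_B=\Lambda(u_B)$. By (\ref{jackson}),
\[
\delta\sum_{|l|\le3J}\Lambda(u_B)=\delta\sum_{|l|\le3J}\I(l\delta+a_k>0)+O(\delta)=3\epsilon+a_k+O(\delta).
\]
Subtracting the same identity for $k=0$ gives $\E\check\beta_k=\beta_k+O(\delta)$.\medskip

\noindent\textbf{Variance.} By (\ref{scales}), $\E\hat u_{B,j}^2\le1+C/(n'\omega\epsilon^2)\le L^C$. A polynomial of degree at most $2J$ that is bounded by one on $[-1,1]$ has coefficients at most $C^J$ in absolute value. Hence $\E\hat\Lambda_B^2\le L^{CJ}=n^{o(1)}$. Under Poisson sampling, the contributions of different subcubes are independent, and there are at least $h^{-d}$ of them. Thus
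\[
\mathrm{Var}(\check\beta_k)\le C\delta^2J^2h^dn^{o(1)}=o(\delta^2).
\]
Since $\delta\le C_1r_nL^{-1/2}$, Chebyshev's inequality completes the proof. $\quad\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahmed, M.-S., Dabo, S. (2018). Partially linear spatial probit models. arXiv:1803.04142.

Bill\'e, A.G., Leorato, S. (2020). Partial ML estimation for spatial autoregressive nonlinear probit models with autoregressive disturbances. \emph{Econometric Reviews} 39.

Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32.

Chen, W.-K., Dafnis, N., Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics} 280.

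Comminges, L., Collier, O., Ndaoud, M., Tsybakov, A.B. (2021). Adaptive robust estimation in sparse vector model. \emph{Annals of Statistics} 49.

Friedli, S., Velenik, Y. (2017). \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press.

Horowitz, J.L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60.

Jones, B.F. (1977). A fundamental solution for the heat equation which is supported in a strip. \emph{Journal of Mathematical Analysis and Applications} 60.

Kim, J., Pollard, D. (1990). Cube root asymptotics. \emph{Annals of Statistics} 18.

Krief, J.M. (2014). An integrated kernel-weighted smoothed maximum score estimator for the partially linear binary response model. \emph{Econometric Theory} 30.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica} 72.

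Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

Littman, W. (1978). Boundary control theory for hyperbolic and parabolic partial differential equations with constant coefficients. \emph{Annali della Scuola Normale Superiore di Pisa} 5.

Lu, C., Wang, W., Wooldridge, J.M. (2018). Using generalized estimating equations to estimate nonlinear models with spatial data. arXiv:1810.05855.

Manski, C.F. (1975). Maximum score estimation of the stochastic utility model of choice. \emph{Journal of Econometrics} 3.

McMillen, D.P. (1992). Probit with spatial autocorrelation. \emph{Journal of Regional Science} 32.

Mukherjee, D., Banerjee, M., Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. \emph{Annals of Statistics} 49.

Pinkse, J., Slade, M.E. (1998). Contracting in space: an application of spatial statistics to discrete-choice models. \emph{Journal of Econometrics} 85.

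Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.

Robinson, P.M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56.

Seo, M.H., Otsu, T. (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. \emph{Annals of Statistics} 46.

Tychonoff, A. (1935). Th\'eor\`emes d'unicit\'e pour l'\'equation de la chaleur. \emph{Matematicheskii Sbornik} 42.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, H., Iglesias, E.M., Wooldridge, J.M. (2013). Partial maximum likelihood estimation of spatial probit models. \emph{Journal of Econometrics} 172.

}
\end{document}
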